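# A Sharp Bicriteria Threshold for Co-clustering with the Cheng–Church Residue

Claude

*Autonomous unpublished manuscript*

**Abstract:** In co-clustering with the Cheng–Church residue, the rows of a matrix are split into $k$ groups and the columns into $\ell$ groups, so that each block is close in least squares to a row effect plus a column effect. Anagnostopoulos, Dasgupta, and Kumar (2012) asked for approximation algorithms for this objective.

We determine how many clusters such an algorithm needs when $k$ and $\ell$ are both part of the input. If $1/a+1/b<1$, a randomized polynomial-time algorithm uses $O(k^a)$ row clusters and $O(\ell^b)$ column clusters and comes within a constant factor of the best $(k,\ell)$-co-clustering. If $1/a+1/b>1$, achieving any finite factor with that many clusters is NP-hard. In particular, exponent $2+\varepsilon$ on both sides suffices and exponent $2-\varepsilon$ does not. The analogous threshold holds for tensors of every fixed order.

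**ACM Classification:** F.2.2

**AMS Classification:** 68W25, 68Q17

**Key words and phrases:** co-clustering, sum-squared residue, bicriteria approximation, hardness of approximation

## 1 Introduction

The rows and the columns of a data matrix often both describe objects that we would like to group, such as genes and experimental conditions, or customers and products. Co-clustering partitions both sets and judges the result by how well a simple model fits each block.

The simplest model is a constant, and for many data sets it is too restrictive. Two genes may rise and fall together across a group of conditions while being expressed at very different levels. Cheng and Church [6] therefore fit each block by a row effect plus a column effect. Their score became a standard one in the analysis of expression data, and Cho et al. [7] adopted it for partitioning the whole matrix. In matrix terms, the input is approximated by the sum of a matrix with $k$ distinct rows and a matrix with $\ell$ distinct columns.

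For constant blocks, Anagnostopoulos, Dasgupta, and Kumar [1] proved that clustering the rows and the columns separately gives a constant-factor approximation. They observed that this fails for the Cheng–Church residue and left its approximability open. The obstacle is that two rows in the same optimal cluster can be arbitrarily far apart. Their difference is small only after we subtract a vector that is constant on the unknown column clusters. Each side thus needs the solution on the other side in order to know which metric to use.

**Main contributions** We show that suitable metrics can be found in polynomial time, and we determine the exponents of the required increase in the number of clusters. Let $\mathrm{OPT}$ be the least Frobenius norm of the residue of a $(k,\ell)$-co-clustering, and fix $a,b\ge1$.

* If $1/a+1/b<1$, we can find an $(O(k^a),O(\ell^b))$-co-clustering with error $O(\mathrm{OPT})$ in randomized polynomial time (Theorem 3.6). Neither the factor nor the number of clusters depends on the size or the entries of the matrix.
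* If $1/a+1/b>1$, it is NP-hard to distinguish matrices with $\mathrm{OPT}=0$ from matrices on which every $(O(k^a),O(\ell^b))$-co-clustering has positive error (Theorem 4.1).

With larger exponents the factor becomes $1+\varepsilon$ (Corollary 3.8). For tensors of order $r$ the threshold is $1/a_1+\dots+1/a_r=1$ (Theorems 3.9 and 4.3).

The main tool is a theorem about one-sided clustering (Theorem 3.1). Given a point set, it either finds a cheap clustering with $O(K)$ clusters or produces a distribution on directions. In the second case, every $k$-clustering has small error on at most about a $\ln k/\ln K$ fraction of those directions. A good co-clustering, however, must handle nearly every direction on either the row side or the column side. The two sides cannot do this with fractions $1/a$ and $1/b$ when $1/a+1/b<1$, and we use this gap to improve the metrics until both clusterings succeed.

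**Related work** The algorithms in [6, 7] are greedy or alternating heuristics. Banerjee et al. [4] give an alternating scheme for a family of objectives that includes this one, and it converges to a local optimum. The approximation guarantees in [1], and those of Puolamäki et al. [19] and Jegelka et al. [16], concern constant blocks. We know of no published polynomial-time algorithm with a worst-case guarantee for the Cheng–Church residue when $k$ and $\ell$ are part of the input, even one that may use $\mathrm{poly}(k,\ell)$ clusters.

Several ingredients come from other areas. The radii in Lemma 3.2 are a variant of those of Mettu and Plaxton [18], whose sum was used to estimate facility-location cost by Bădoiu et al. [3]. The use of Gaussian observations to trade entropy against covariance follows Eldan [11] and El Alaoui and Montanari [10]. Our inner iteration takes Frank–Wolfe steps as in Hazan [15]. The outer iteration has a determinant potential, in the spirit of rescaling algorithms for linear programming [8] and operator scaling [12]. The lower bound starts from a theorem of Guruswami and Lee [14], which builds on the $(2+\varepsilon)$-SAT phenomenon of Austrin, Guruswami, and Håstad [2].

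## 2 Preliminaries and problem definition

The input is a nonzero matrix $A=(a_{ij})\in\mathbb Z^{m\times n}$; rational matrices can be scaled to this form. A *$k$-partition* has at most $k$ parts. A *$(k,\ell)$-co-clustering* consists of a $k$-partition $\mathcal I$ of $[m]$ and an $\ell$-partition $\mathcal J$ of $[n]$. For $i\in I\in\mathcal I$ and $j\in J\in\mathcal J$, the *residue* is

$$h_{ij}=a_{ij}-a_{iJ}-a_{Ij}+a_{IJ},$$

where a set in a subscript denotes an average over that set. This is definition (2.2) of [1]. The *error* is the Frobenius norm of $H=(h_{ij})$, and $\mathrm{OPT}$ is its minimum over $(k,\ell)$-co-clusterings.

Let $L_{\mathcal I}$ be the orthogonal projection that subtracts from each coordinate of a vector the mean over its cluster. Then $H=L_{\mathcal I}AL_{\mathcal J}$. The range of $L_{\mathcal I}$ is spanned by the vectors $e_i-e_{i'}$ with $i,i'$ in a common cluster. Hence $H=0$ if and only if

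$$a_{ij}-a_{i'j}-a_{ij'}+a_{i'j'}=0 \tag{2.1}$$

whenever $i,i'$ share a row cluster and $j,j'$ share a column cluster. The left side of (2.1) is an integer, and it equals $(e_i-e_{i'})^TH(e_j-e_{j'})$. A nonzero error is therefore at least $1/2$.

We write $\preceq$ for the positive semidefinite order and $\mathrm{Id}$ for the identity. Define

$$\Phi(X_1,X_2)=\operatorname{tr}(A^TX_1AX_2),\qquad\text{so that}\qquad \|H\|_F^2=\Phi(L_{\mathcal I},L_{\mathcal J}).$$

This form is bilinear. On positive semidefinite arguments it is nonnegative, and hence monotone in each argument. A *density matrix* is a positive semidefinite matrix of trace one. For $D\succ0$, $X\succeq0$, and symmetric $E$, put

$$D[E]=D^{1/2}(\mathrm{Id}+E)D^{1/2},\qquad N(D,X)=\bigl(\mathrm{Id}+D^{-1/2}XD^{-1/2}\bigr)^{-1}.$$

We have $0\preceq N(D,X)\preceq\mathrm{Id}$. One can think of $N(D,X)$ as a soft projection onto the directions in which $X$ is smaller than $D$.

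We describe the algorithm in real arithmetic, including elementary functions, eigendecompositions, and Gaussian samples. The number of operations is polynomial in the bit length of the input. We comment on precision after Theorem 3.6. Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats.

## 3 Algorithm

Fix $a,b>1$ with $\gamma=1-1/a-1/b>0$, and set

$$\delta=\frac{\gamma}{80},\qquad \sigma=\frac{\gamma}{16},\qquad K_1=\lceil\max(k^a,1/\delta)\rceil,\qquad K_2=\lceil\max(\ell^b,1/\delta)\rceil .$$

The algorithm keeps positive definite matrices $D_1$ and $D_2$, which stand in for $L_{\mathcal I}$ and $L_{\mathcal J}$. If their cost $\Phi(D_1,D_2)$ is too high, it shrinks both. Otherwise it tries to replace them by partitions, using a procedure `Test`. When `Test` does not find a partition, it returns a density matrix that says where the stand-in should be enlarged.

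> **Algorithm 1:** `Rescale-and-cluster`$(A,k,\ell,B)$
>
> **Require:** Matrix $A$, cluster counts $k$ and $\ell$, and a guess $B>0$ for $\mathrm{OPT}^2$.
>
> 1. Set $D_1\leftarrow\mathrm{Id}_m$ and $D_2\leftarrow\mathrm{Id}_n$.
> 2. Start a round. Set $\hat A\leftarrow D_1^{1/2}AD_2^{1/2}$ and $T\leftarrow\|\hat A\|_F^2=\Phi(D_1,D_2)$.
> 3. If $T>8B/\gamma$, set $D_1\leftarrow D_1[-\sigma\hat A\hat A^T/T]$ and $D_2\leftarrow D_2[-\sigma\hat A^T\hat A/T]$, and go to 2.
> 4. Run `Test`$(D_2,A^TD_1A,K_2)$. If it returns a matrix $W$, set $D_2\leftarrow D_2[\sigma W]$ and go to 2. Otherwise call its partition $\mathcal J$.
> 5. Run `Test`$(D_1,AL_{\mathcal J}A^T,K_1)$. If it returns a matrix $W$, set $D_1\leftarrow D_1[\sigma W]$ and go to 2. Otherwise call its partition $\mathcal I$.
> 6. **return** $(\mathcal I,\mathcal J)$.

Section 3.1 constructs `Test`, and Section 3.2 analyzes the algorithm.

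### 3.1 One-sided clustering

**Theorem 3.1.** *Let $0<\delta\le1/80$ and $\alpha=1280/\delta^2$. There is a randomized procedure* `Test`*$(D,G,K)$ that takes $d\times d$ matrices $D\succ0$ and $G\succeq0$ and an integer $K\ge1/\delta$. With probability at least $1-\beta$ it returns one of the following:*

1. *a $32K$-partition $\mathcal I$ of $[d]$ with $\operatorname{tr}(GL_{\mathcal I})\le\alpha\operatorname{tr}(GD)$;*
2. *a density matrix $W$ such that, for every $k$ and every $k$-partition $\mathcal I$ of $[d]$,*
$$\operatorname{tr}\bigl(W\,N(D,L_{\mathcal I})\bigr)\le\frac{\ln k}{\ln K}+10\delta .$$

*Its running time is polynomial in $d$, $1/\delta$, $1/\beta$, and $\ln(2+\|D^{-1}\|)$.*

If $G=0$ or $K\ge d$, outcome 1 is trivial. Otherwise we normalize. Consider the points $u_i=D^{-1/2}e_i$, and replace $G$ by $D^{1/2}GD^{1/2}/\operatorname{tr}(GD)$, so that $\operatorname{tr}G=1$. If $\mu_I$ is the centroid of cluster $I$, the *scatter matrix* of a partition is

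$$\Sigma_{\mathcal I}=\sum_{I\in\mathcal I}\sum_{i\in I}(u_i-\mu_I)(u_i-\mu_I)^T=D^{-1/2}L_{\mathcal I}D^{-1/2}.$$

Thus $N(D,L_{\mathcal I})=(\mathrm{Id}+\Sigma_{\mathcal I})^{-1}$. Outcome 1 now asks for $\operatorname{tr}(G\Sigma_{\mathcal I})\le\alpha$. This quantity is the $k$-means cost in the seminorm $\|x\|_G=(x^TGx)^{1/2}$. We keep this normalization throughout the subsection.

The first lemma finds either a cheap partition or a random weighted set of well-separated points.

**Lemma 3.2.** *Given $f>0$, in polynomial time we can find one of the following:*

1. *a $32K$-partition $\mathcal I$ with $\operatorname{tr}(G\Sigma_{\mathcal I})\le32Kf$;*
2. *a polynomial-time sampler of $K$ distinct input points $x_1,\dots,x_K$ with weights $w_j\in(0,d^2]$, such that*
$$\min(w_i,w_j)\,\|x_i-x_j\|_G^2\ge f\quad\text{for all } i\ne j, \tag{3.1}$$
*and every input point receives expected weight at most $1$. A point that is not sampled receives weight $0$.*

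*Proof.* All distances are measured in $\|\cdot\|_G$. Let $\rho_i$ be the least $\rho>0$ such that the closed ball of radius $\rho$ about $u_i$ contains at least $f/\rho^2$ input points. The definition gives three facts:

* $f/d\le\rho_i^2\le f$;
* $\rho_j\le\rho_i+\|u_i-u_j\|_G$;
* the open ball of radius $\rho_i$ about $u_i$ contains at most $f/\rho_i^2$ input points.

Put $U=\sum_i\rho_i^2$.

Suppose that $U<8Kf$. Scan the points in nondecreasing order of $\rho_i$. Make $u_i$ a center unless an earlier center is within distance $2\rho_i$. Every $u_i$ is then within $2\rho_i$ of a center whose radius is at most $\rho_i$. Assigning it to such a center gives total cost at most $4U<32Kf$, and moving the centers to the centroids can only lower the cost.

The closed balls of radius $\rho_c$ about the centers $u_c$ are disjoint. Each point $u_j$ in the ball about $u_c$ has $\rho_j>\rho_c/2$. Otherwise the center of $u_j$ would precede $u_c$ and lie within $\rho_c+2\rho_j\le2\rho_c$ of it. Each ball therefore contributes at least $f/4$ to $U$, so there are fewer than $32K$ centers.

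Now suppose that $U\ge8Kf$. Say that $i$ and $j$ *conflict* if $\|u_i-u_j\|_G<\max(\rho_i,\rho_j)/2$. In particular, each index conflicts with itself. A conflict implies $\rho_j<2\rho_i$ and $\|u_i-u_j\|_G<\rho_i$. The indices that conflict with a given $i$ therefore contribute at most $4f$ to $U$.

Draw $K$ indices in turn. Each time, choose among the indices that conflict with no earlier choice, with probability proportional to $\rho_i^2$. At most half of $U$ is ever excluded, so each draw equals $i$ with probability at most $2\rho_i^2/U$. Give a chosen index $i$ the weight $U/(2K\rho_i^2)\le d^2$. Its expected weight is at most $1$. Since no two choices conflict, the left side of (3.1) is at least $U/(8K)\ge f$. ∎

To obtain $W$ from the sampler, we observe the sampled points through Gaussian noise. Let $X$ be a finitely supported random vector, let $\Gamma\succ0$, and let $Y=\Gamma^{1/2}X+Z$, where $Z$ is an independent standard Gaussian vector. Define

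$$\mathsf I_X(\Gamma)=\mathsf I(X;Y),\qquad M_X(\Gamma)=\mathbb E\operatorname{Cov}(X\mid Y).$$

We use the matrix form of the identity of Guo, Shamai, and Verdú [13].

**Theorem 3.3** ([20, Lemma 4])**.** *The function $\mathsf I_X$ is continuously differentiable, and $\nabla\mathsf I_X(\Gamma)=\frac12M_X(\Gamma)$.*

Moreover, $M_X(\Gamma')\preceq M_X(\Gamma)\preceq\operatorname{Cov}(X)$ whenever $\Gamma'\succeq\Gamma$. Indeed, the observation $X+\Gamma^{-1/2}Z$ can be simulated from the corresponding observation for $\Gamma'$ by adding independent noise, and conditioning on more information lowers the expected covariance.

Assume that Lemma 3.2 returned a sampler. Order each sample so that $w_1\ge\dots\ge w_K$, put $w_{K+1}=0$, and let $X_j$ be uniform on $\{x_1,\dots,x_j\}$. Taking expectations over the sample, define

$$S(\Gamma)=\mathbb E\sum_{j=1}^K j\int_{w_{j+1}}^{w_j}M_{X_j}(t\Gamma)\,dt,\qquad 
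F(\Gamma)=2\,\mathbb E\sum_{j=1}^K j\int_{w_{j+1}}^{w_j}\mathsf I_{X_j}(t\Gamma)\,\frac{dt}{t}. \tag{3.2}$$

In words, the observations become sharper as the time $t$ grows, and $x_j$ leaves the population at time $w_j$. Both integrands are bounded, because $\mathsf I_X(t\Gamma)\le\frac t2\operatorname{tr}(\Gamma\operatorname{Cov}X)$. By Theorem 3.3 we have $\nabla F=S\succeq0$. Also, $S$ is nonincreasing in the positive semidefinite order. Put $\Lambda=2K\ln K$.

**Lemma 3.4.** *Let $\Gamma\succ0$.*

*(a) $\operatorname{tr}(\Gamma S(\Gamma))\le\Lambda$.*

*(b) If $\Gamma\succeq(40\ln K/f)\,G$, then $\operatorname{tr}(\Gamma S(\Gamma))\ge(1-\delta)\Lambda$.*

*(c) For every $k$-partition $\mathcal I$ there is a matrix $S'\succeq0$ with*
$$S'\preceq S(\Gamma),\qquad S'\preceq\Sigma_{\mathcal I},\qquad \operatorname{tr}\bigl(\Gamma(S(\Gamma)-S')\bigr)\le2K\ln k .$$

*Proof.* Fix a labeling of the input points, and fix a sample. For given $j$ and $t$, let $R$ be the label of $X_j$ and let $Y=(t\Gamma)^{1/2}X_j+Z$. Define

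$$M'_j(t)=\mathbb E\operatorname{Cov}(X_j\mid Y,R),\qquad \phi_j(t)=j\,\mathsf H(R\mid Y),\qquad \phi_0=0 .$$

We have $\mathsf I(R;Y)=\mathsf I(X_j;Y)-\mathsf I(X_j;Y\mid R)$. Applying Theorem 3.3 to $X_j$, and to its conditional distributions given $R$, we get

$$\phi_j'(t)=-\frac j2\operatorname{tr}\bigl(\Gamma(M_{X_j}(t\Gamma)-M'_j(t))\bigr).$$

Integrating and summing over $j$ gives

$$\frac12\sum_{j=1}^Kj\int_{w_{j+1}}^{w_j}\operatorname{tr}\bigl(\Gamma(M_{X_j}(t\Gamma)-M'_j(t))\bigr)\,dt=\phi_K(0)-\sum_{j=1}^Kg_j, \tag{3.3}$$

where $g_j=\phi_j(w_j)-\phi_{j-1}(w_j)$.

To bound $g_j$, take $t=w_j$ and let $\chi$ be the indicator of $X_j=x_j$. Given $\chi=1$ the label is determined, and given $\chi=0$ the point is distributed as $X_{j-1}$. Hence $j\,\mathsf H(R\mid Y,\chi)=\phi_{j-1}(w_j)$, and

$$0\le g_j=j\,\mathsf I(R;\chi\mid Y)\le j\,\mathsf H(\chi\mid Y). \tag{3.4}$$

For (a) and (b), give every point its own label. Then $M'_j=0$ and $\phi_K(0)=K\ln K$, so (a) follows from (3.3) and (3.4).

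Under the hypothesis of (b), inequality (3.1) gives $\|(w_j\Gamma)^{1/2}(x_i-x_j)\|^2\ge40\ln K$ for all $i<j$. Guess that $\chi=1$ exactly when the nearest of the $j$ Gaussian means to $Y$ is that of $x_j$. When $X_j$ is one of $x_i$ and $x_j$, the comparison of these two means favors the wrong one with probability at most $\exp(-40\ln K/8)=K^{-5}$. The guess is therefore wrong with probability at most $K^{-4}$. The binary entropy of $p$ is at most $2\sqrt p$, so Fano's inequality gives $\mathsf H(\chi\mid Y)\le2K^{-2}$. Thus $\sum_jg_j\le2$, and

$$\operatorname{tr}(\Gamma S(\Gamma))\ge\Lambda-4\ge(1-\delta)\Lambda .$$

For (c), label each point by its cluster in $\mathcal I$, and set

$$S'=\mathbb E\sum_jj\int_{w_{j+1}}^{w_j}M'_j(t)\,dt .$$

Now $\phi_K(0)\le K\ln k$, so (3.3) and (3.4) give the trace bound. The law of total covariance gives $S'\preceq S(\Gamma)$.

Finally, let $v_i$ be $x_i$ minus the centroid of its cluster in $\mathcal I$. That centroid is a function of the label. The conditional mean has the least error covariance among all estimators, so $jM'_j(t)\preceq\sum_{i\le j}v_iv_i^T$. It follows that

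$$S'\preceq\mathbb E\sum_{i=1}^Kw_iv_iv_i^T\preceq\Sigma_{\mathcal I},$$

because each input point has expected weight at most $1$. ∎

It remains to choose a $\Gamma$ for which $S(\Gamma)$ has no large eigenvalue.

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $f=40/(\delta^2K)$. If it returns a partition, the cost is at most $32Kf=\alpha$ and we are done. Otherwise put

$$\tau=\delta\Lambda,\qquad \eta=\frac{\delta^2}{2d},\qquad W_0=\frac12\Bigl(G+\frac{\mathrm{Id}}d\Bigr).$$

Start with $W=W_0$ and repeat the following step. Write $\Gamma=\tau W$ and $\Gamma^+=(1+\delta)\Gamma$. Compute a symmetric estimate $\hat S$ with $\|\hat S-S(\Gamma^+)\|\le1$, using Lemma 3.5 below. If $\lambda_{\max}(\hat S)\le1/\delta+5$, return $W$. Otherwise take a top unit eigenvector $z$ of $\hat S$ and set

$$W\leftarrow(1-\eta)W+\eta\bigl(\delta W_0+(1-\delta)zz^T\bigr).$$

At all times $W$ is a density matrix with $W\succeq\delta W_0$. Consequently

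$$\Gamma\succeq\frac{\delta\tau}2G=\frac{40\ln K}{f}G\qquad\text{and}\qquad\delta\Gamma\succeq\eta\tau\,\mathrm{Id}. \tag{3.5}$$

Assume for now that all estimates are accurate.

We first bound the number of steps. By Lemma 3.4(a), for all $c\ge1$ and $\Gamma'\succ0$,

$$F(c\Gamma')-F(\Gamma')=\int_1^c\operatorname{tr}\bigl(\Gamma'S(s\Gamma')\bigr)\,ds\le\Lambda\ln c. \tag{3.6}$$

An update first multiplies $\Gamma$ by $1-\eta$. By (3.6), this lowers $F$ by at most $\Lambda\eta/(1-\eta)\le(1+\delta)\eta\Lambda$.

The update then adds $\eta\tau(\delta W_0+(1-\delta)zz^T)$. By (3.5), every matrix on this segment is at most $\Gamma^+$, so the gradient of $F$ along it is at least $S(\Gamma^+)$. Since $z^TS(\Gamma^+)z\ge1/\delta+4$, the addition raises $F$ by at least

$$\eta\tau(1-\delta)(1/\delta+4)\ge(1+2\delta)\eta\Lambda .$$

Each update thus gains at least $\delta\eta\Lambda$. On the other hand, $W\preceq\mathrm{Id}\preceq2dW_0$. Monotonicity of $F$ and (3.6) bound the total gain by $\Lambda\ln(2d)$. There are therefore at most $2d\ln(2d)/\delta^3$ updates. We stop after this many in any case, and we choose the failure probabilities of the estimates to sum to at most $\beta$.

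Now consider the returned $W$. We have $S(\Gamma^+)\preceq\lambda\,\mathrm{Id}$ with $\lambda=1/\delta+6$. Fix a $k$-partition $\mathcal I$, put $N=(\mathrm{Id}+\Sigma_{\mathcal I})^{-1}$, and take $S'$ from Lemma 3.4(c) at $\Gamma^+$. The eigenvalues of $S'$ lie in $[0,\lambda]$, and inversion reverses the positive semidefinite order. Hence

$$S'\preceq(1+\lambda)\bigl(\mathrm{Id}-(\mathrm{Id}+S')^{-1}\bigr)\preceq(1+\lambda)(\mathrm{Id}-N).$$

Lemma 3.4(b) applies by (3.5). Together with part (c), it gives

$$\begin{aligned}
\Bigl(1-\delta-\frac{\ln k}{\ln K}\Bigr)\Lambda\le\operatorname{tr}(\Gamma^+S')
&\le(1+\delta)(1+7\delta)\,\Lambda\,\bigl(1-\operatorname{tr}(WN)\bigr)\\
&\le\bigl(1-\operatorname{tr}(WN)+9\delta\bigr)\Lambda .
\end{aligned}$$

Rearranging gives outcome 2. ∎

The proof used the following estimate. In our application, (3.5) bounds $\|\Gamma^{-1}\|$ by a polynomial, and $\Delta^2\le2\|D^{-1}\|$.

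**Lemma 3.5.** *Let $\Delta$ be the Euclidean diameter of the points. With probability $1-\beta$, we can estimate $S(\Gamma)$ to within $1$ in operator norm. The time is polynomial in $d$, $\|\Gamma^{-1}\|$, $1/\beta$, and $\ln(2+\Delta)$.*

*Proof.* Let $t_0=1/(2K(1+\Delta^2))$. The times $t\le t_0$ contribute at most $Kt_0\Delta^2\le1/2$ in norm to $S(\Gamma)$. The times $t>d^2$ contribute nothing.

Draw a sample. Draw $\ln t$ uniformly from $[\ln t_0,\ln d^2]$, and let $\omega$ be the length of this interval. Let $j$ be the number of weights that are at least $t$. If $j=0$, output zero. Otherwise draw $X_j$ and $Y=(t\Gamma)^{1/2}X_j+Z$. Compute $v=X_j-\mathbb E[X_j\mid Y]$ by Bayes' rule, and output $\omega tj\,vv^T$. The mean of the output is the remaining part of $S(\Gamma)$.

Since $(t\Gamma)^{1/2}v=\mathbb E[Z\mid Y]-Z$, the output has Frobenius norm at most

$$\omega K\,\|\Gamma^{-1}\|\cdot\|Z-\mathbb E[Z\mid Y]\|^2 .$$

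Moreover, $\mathbb E\|Z-\mathbb E[Z\mid Y]\|^4\le16\,\mathbb E\|Z\|^4\le48d^2$. By Chebyshev's inequality, the average of polynomially many independent outputs is within $1/2$ of its mean with probability $1-\beta$. ∎

### 3.2 Constant-factor approximation

**Theorem 3.6.** *Fix $a,b>1$ with $\gamma=1-1/a-1/b>0$. There is a randomized polynomial-time algorithm that, given $A$, $k$, and $\ell$, returns with high probability a co-clustering with $O(k^a+1/\gamma)$ row clusters, $O(\ell^b+1/\gamma)$ column clusters, and error $O(\gamma^{-5/2})\cdot\mathrm{OPT}$.*

*Proof.* Run Algorithm 1 with a positive guess $B$ satisfying $\mathrm{OPT}^2\le B\le2\|A\|_F^2$, and assume that all calls to `Test` succeed. If the algorithm returns, it uses at most $32K_1$ row clusters and $32K_2$ column clusters. Steps 5, 4, and 3 give, in that order,

$$\Phi(L_{\mathcal I},L_{\mathcal J})\le\alpha\,\Phi(D_1,L_{\mathcal J})\le\alpha^2\,\Phi(D_1,D_2)\le8\alpha^2B/\gamma. \tag{3.7}$$

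We show that it returns after polynomially many rounds. Let $(\mathcal I^*,\mathcal J^*)$ be optimal, and set

$$\xi=\frac{B}{3\|A\|_F^2}\le1,\qquad X_1=L_{\mathcal I^*}+\xi\,\mathrm{Id},\qquad X_2=L_{\mathcal J^*}+\xi\,\mathrm{Id}.$$

Then $\Phi(X_1,X_2)\le\mathrm{OPT}^2+3\xi\|A\|_F^2\le2B$. Put $\theta_1=1/a+\gamma/4$ and $\theta_2=1/b+\gamma/4$, so that $\theta_1+\theta_2=1-\gamma/2$. Our potential is

$$\Psi=\sum_{\nu=1}^2\bigl(\ln\det(D_\nu+X_\nu)-\theta_\nu\ln\det D_\nu\bigr).$$

Initially $\Psi\le(m+n)\ln3$. At all times

$$\Psi\ge\sum_\nu(1-\theta_\nu)\ln\det(D_\nu+X_\nu)\ge-(m+n)\ln(1/\xi).$$

Write $N_\nu=N(D_\nu,X_\nu)$. Suppose that $D_\nu$ is replaced by $D_\nu[sW]$, where $W$ is a density matrix and $|s|\le1/2$. The change in $\Psi$ is

$$\ln\det\bigl(\mathrm{Id}+sN_\nu^{1/2}WN_\nu^{1/2}\bigr)-\theta_\nu\ln\det(\mathrm{Id}+sW)\le s\bigl(\operatorname{tr}(WN_\nu)-\theta_\nu\bigr)+s^2. \tag{3.8}$$

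Here we used $\operatorname{tr}W^2\le1$ and the bounds $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$.

Consider an update in step 5. Since $N_1\preceq N(D_1,L_{\mathcal I^*})$, Theorem 3.1 gives

$$\operatorname{tr}(WN_1)\le1/a+10\delta=\theta_1-\gamma/8 .$$

By (3.8), the change in $\Psi$ is at most $-\sigma\gamma/8+\sigma^2=-\sigma^2$. The same argument applies to step 4.

In step 3 we have $s=-\sigma$, with density matrices $W_1=\hat A\hat A^T/T$ and $W_2=\hat A^T\hat A/T$. Lemma 3.7 below gives

$$\operatorname{tr}(W_1N_1)+\operatorname{tr}(W_2N_2)\ge1-2B/T\ge1-\gamma/4=\theta_1+\theta_2+\gamma/4 .$$

By (3.8), the change in $\Psi$ is at most $-\sigma\gamma/4+2\sigma^2=-2\sigma^2$.

The algorithm therefore returns within $1+(m+n)\ln(3/\xi)/\sigma^2$ rounds. A round changes $D_\nu$ by a factor of at most $2$ in the positive semidefinite order. Hence $\ln(2+\|D_\nu^{-1}\|)$ stays polynomial, and every call to `Test` takes polynomial time.

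To remove the guess, let $B_0=\gamma/(64\alpha^2)$ and try all values $B=2^iB_0\le2\|A\|_F^2$ with $i\ge0$. Stop each run at its round bound, and keep the best output.

* If $\mathrm{OPT}=0$, the run with $B_0$ has squared error at most $1/8$ by (3.7). Its error is then zero.
* Otherwise $\mathrm{OPT}^2\ge1/4$, so some guess lies in $[\mathrm{OPT}^2,2\,\mathrm{OPT}^2]$. That run has error at most $4\alpha\gamma^{-1/2}\,\mathrm{OPT}=O(\gamma^{-5/2})\,\mathrm{OPT}$.

With an inverse-polynomial $\beta$, all calls to `Test` succeed with probability at least $1/2$. Repetition amplifies this probability. ∎

We now prove the inequality used for step 3. It is the only place in the termination argument where the two sides interact.

**Lemma 3.7.** *Let $D_\nu\succ0$, $X_\nu\succeq0$, and $N_\nu=N(D_\nu,X_\nu)$. With $\hat A$, $T$, $W_1$, and $W_2$ as above,*
$$\operatorname{tr}(W_1N_1)+\operatorname{tr}(W_2N_2)\ge1-\Phi(X_1,X_2)/T .$$

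*Proof.* We have $0\preceq\mathrm{Id}-N_\nu\preceq D_\nu^{-1/2}X_\nu D_\nu^{-1/2}$. Therefore

$$\begin{aligned}
\Phi(X_1,X_2)&\ge\operatorname{tr}\bigl(\hat A^T(\mathrm{Id}-N_1)\hat A(\mathrm{Id}-N_2)\bigr)\\
&=T\bigl(1-\operatorname{tr}(W_1N_1)-\operatorname{tr}(W_2N_2)\bigr)+\operatorname{tr}(\hat A^TN_1\hat AN_2).
\end{aligned}$$

The last term is nonnegative. ∎

Polynomially many bits of precision suffice for the algorithm. When $D_1$ and $D_2$ are rational, so are the squared distances and squared radii in Lemma 3.2, and (3.7) holds exactly. All other computations enter only through inequalities that tolerate inverse-polynomial error. The eigenvalues of $D_\nu$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, so $D_\nu$ can be rounded after each update while changing $\Psi$ by less than $\sigma^2/4$.

### 3.3 A tighter approximation with more clusters

For fixed $\mathcal J$, the squared error is the $k$-means cost of $\mathcal I$ on the rows of $AL_{\mathcal J}$. Makarychev et al. [17] show that for every fixed $\varepsilon>0$, one can find $O_\varepsilon(k)$ clusters of cost at most $1+\varepsilon$ times the optimal $k$-means cost in randomized polynomial time. This lets us improve any constant-factor solution.

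**Corollary 3.8.** *For every fixed $\varepsilon\in(0,1/2)$, a randomized polynomial-time algorithm achieves error $(1+\varepsilon)\mathrm{OPT}$ with $O_\varepsilon(k^{c})$ row clusters and $O_\varepsilon(\ell^{c})$ column clusters, where $c=O(\log(1/\varepsilon))$.*

*Proof.* Start from Theorem 3.6 with $a=b=3$. Let the current solution $(\mathcal I,\mathcal J)$ have squared error $e$. Let $\mathcal I'$ be the common refinement of $\mathcal I$ and $\mathcal I^*$, and define $\mathcal J'$ likewise. Refining a partition decreases its projection $L$ in the positive semidefinite order. Expanding $\Phi(L_{\mathcal I}-L_{\mathcal I'},L_{\mathcal J}-L_{\mathcal J'})\ge0$ therefore gives

$$\Phi(L_{\mathcal I'},L_{\mathcal J})+\Phi(L_{\mathcal I},L_{\mathcal J'})\le e+\Phi(L_{\mathcal I'},L_{\mathcal J'})\le e+\mathrm{OPT}^2 .$$

Apply [17] with accuracy $\varepsilon/3$ in two ways: keep $\mathcal J$ and recluster the rows with target $k|\mathcal I|$, or keep $\mathcal I$ and recluster the columns with target $\ell|\mathcal J|$. The better result has squared error at most $(1+\varepsilon/3)(e+\mathrm{OPT}^2)/2$.

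This map of $e$ has slope at most $2/3$, and its fixed point is at most $(1+\varepsilon)\mathrm{OPT}^2$. After $O(\log(1/\varepsilon))$ repetitions we have $e\le(1+2\varepsilon)\mathrm{OPT}^2$. Each repetition multiplies the cluster counts by at most $O_\varepsilon(k)$ and $O_\varepsilon(\ell)$. ∎

### 3.4 Tensors

Let $A$ be an integer tensor of fixed order $r\ge2$, and partition mode $\nu$ by a $k_\nu$-partition $\mathcal I_\nu$. The residue is $(L_{\mathcal I_1}\otimes\dots\otimes L_{\mathcal I_r})A$, which is the top-order interaction within each block.

**Theorem 3.9.** *Fix $a_1,\dots,a_r>1$ with $\sum_\nu1/a_\nu<1$. A randomized polynomial-time algorithm achieves error $O(\mathrm{OPT})$ with $O(k_\nu^{a_\nu})$ clusters in each mode $\nu$.*

*Proof.* We follow Theorem 3.6 with $\Phi(X_1,\dots,X_r)=\langle A,(X_1\otimes\dots\otimes X_r)A\rangle$ and

$$\gamma=1-\sum_\nu\frac1{a_\nu},\qquad\delta=\frac\gamma{40r},\qquad\sigma=\frac\gamma{8r},\qquad\theta_\nu=\frac1{a_\nu}+\frac\gamma{2r},\qquad\xi=\frac B{(2^r-1)\|A\|_F^2}.$$

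Let $\hat A=(\bigotimes_\nu D_\nu^{1/2})A$ and $T=\|\hat A\|_F^2$. Write $N^{(\nu)}$ for a matrix $N$ acting on mode $\nu$ alone.

If $T>8B/\gamma$, shrink each $D_\nu$ along the density matrix $W_\nu$ defined by $\operatorname{tr}(W_\nu N)=\langle\hat A,N^{(\nu)}\hat A\rangle/T$. The operators $N_\nu^{(\nu)}$ commute and have spectra in $[0,1]$, so

$$\bigotimes_\nu(\mathrm{Id}-N_\nu)\succeq\mathrm{Id}-\sum_\nu N_\nu^{(\nu)}.$$

As in Lemma 3.7, this gives $\sum_\nu\operatorname{tr}(W_\nu N_\nu)\ge1-\gamma/4$. By (3.8), the potential changes by at most $-\sigma\gamma/4+r\sigma^2=-r\sigma^2$.

Otherwise test the modes in order. For mode $\nu$, use the matrix $G\succeq0$ defined by

$$\operatorname{tr}(GX)=\Phi(L_{\mathcal I_1},\dots,L_{\mathcal I_{\nu-1}},X,D_{\nu+1},\dots,D_r).$$

If a test returns a density matrix, enlarge $D_\nu$ and start a new round. The potential changes by at most $-\sigma\gamma/(4r)+\sigma^2=-\sigma^2$. If all tests return partitions, the squared error is at most $8\alpha^rB/\gamma$. A nonzero squared error is at least $2^{-r}$, so we can guess $B$ as before, starting from a smaller constant. ∎

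## 4 Hardness of the objective function

We now show that the range of exponents in Theorem 3.6 cannot be enlarged, except possibly by its boundary. The reduction separates zero residue from nonzero residue, so it applies to every norm of $H$.

**Theorem 4.1.** *Fix $C\ge1$ and $a,b\ge1$ with $1/a+1/b>1$. Given $A$, $k$, and $\ell$, it is NP-hard to distinguish the following cases:*

* *some $(k,\ell)$-co-clustering has zero residue;*
* *no $(Ck^a,C\ell^b)$-co-clustering has zero residue.*

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm with these cluster counts has a finite approximation factor. We reduce from the following problem.

**Theorem 4.2** (Guruswami and Lee [14])**.** *Fix integers $Q,c,r\ge2$. Given a $Qc$-uniform hypergraph $(V,E)$, it is NP-hard to distinguish the following cases:*

* *some $c$-coloring of $V$ gives every edge at least $Q-1$ vertices of each color;*
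* *every $r$-coloring of $V$ has a monochromatic edge.*

*Proof of Theorem 4.1.* Since $1/a+1/b>1$, we can choose positive integers $c_1$ and $c_2$, with sum $c$, and an integer $Q\ge2$ such that

$$\frac{c_1}c+\frac1Q<\frac1a,\qquad\frac{c_2}c+\frac1Q<\frac1b .$$

Put $w=Qc$ and $s_\nu=Qc_\nu+c$. Then $as_1<w$ and $bs_2<w$. Take an instance $(V,E)$ of Theorem 4.2 with $r=2$.

**Construction** Let $q$ be a sufficiently large constant power of $2|E|$, and set $k=|E|q^{s_1}$ and $\ell=|E|q^{s_2}$. The choice of $q$ ensures that

$$Ck^a<q^w\qquad\text{and}\qquad C\ell^b<q^w. \tag{4.1}$$

Both the rows and the columns are indexed by pairs $(e,x)$, where $e\in E$ and $x\in\{0,\dots,q-1\}^V$ is supported on $e$. The entry in row $(e,x)$ and column $(e',y)$ is $\langle x,y\rangle$. The matrix has $|E|q^w$ rows and columns, so the construction takes polynomial time. By (2.1), a co-clustering has zero residue exactly when

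$$\langle x-x',\,y-y'\rangle=0 \tag{4.2}$$

for all $x,x'$ in a common row cluster and all $y,y'$ in a common column cluster.

**Completeness** Take a coloring as in the first case of Theorem 4.2. Let $V_1$ be the union of the first $c_1$ color classes, and let $V_2=V\setminus V_1$. Every edge satisfies

$$|e\cap V_\nu|\le Qc-(c-c_\nu)(Q-1)\le s_\nu .$$

Cluster the rows $(e,x)$ according to $e$ and the restriction of $x$ to $V_1$. Cluster the columns $(e,y)$ according to $e$ and the restriction of $y$ to $V_2$. This is a $(k,\ell)$-co-clustering. Within a cluster, $x-x'$ vanishes on $V_1$ and $y-y'$ vanishes on $V_2$, so (4.2) holds.

**Soundness** Suppose that a $(Ck^a,C\ell^b)$-co-clustering has zero residue. Let $\mathcal T\subseteq\mathbb R^V$ be the span of the differences $x-x'$ within row clusters. By (4.2), the differences within column clusters lie in $\mathcal T^\perp$.

Each edge indexes $q^w$ rows and $q^w$ columns. By (4.1), two of these rows share a cluster, and so do two of these columns. Every edge therefore supports a nonzero vector of $\mathcal T$ and a nonzero vector of $\mathcal T^\perp$.

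Let $V_1\subseteq V$ be a maximal set that supports no nonzero vector of $\mathcal T$. No edge is contained in $V_1$. By maximality, for each $v\notin V_1$ some vector of $\mathcal T$ is supported on $V_1\cup\{v\}$ and is nonzero at $v$. A vector of $\mathcal T^\perp$ that vanishes on $V_1$ is orthogonal to each of these vectors, and hence is zero. So no edge is contained in $V\setminus V_1$ either. We have found a $2$-coloring with no monochromatic edge. ∎

For tensors, the last step is replaced by matroid partition.

**Theorem 4.3.** *Fix $r\ge2$, $C\ge1$, and $a_1,\dots,a_r\ge1$ with $\sum_\nu1/a_\nu>1$. It is NP-hard to distinguish tensors that admit zero residue with $k_\nu$ clusters in each mode $\nu$ from tensors that do not admit it with $Ck_\nu^{a_\nu}$ clusters in each mode $\nu$.*

*Proof.* Choose positive integers $c_1,\dots,c_r$, with sum $c$, and $Q\ge2$ such that $c_\nu/c+1/Q<1/a_\nu$ for all $\nu$. Define $w$, $s_\nu$, $q$, and $k_\nu=|E|q^{s_\nu}$ as before, and use the same index set in every mode. The entry at $(x^1,\dots,x^r)$ is the value of the diagonal form $\sum_vx^1_v\cdots x^r_v$. Let $\mathcal T_\nu$ be the span of the differences within clusters of mode $\nu$. The residue is zero exactly when the form vanishes on $\mathcal T_1\times\dots\times\mathcal T_r$.

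For completeness, group the color classes into sets $V_1,\dots,V_r$, with $c_\nu$ classes in $V_\nu$. Cluster mode $\nu$ by the edge and the restriction to $V_\nu$. Every term of the form then has a zero factor.

For soundness, call a set of vertices *$\nu$-independent* if it supports no nonzero vector of $\mathcal T_\nu$. As before, no edge is $\nu$-independent. These sets form a linear matroid. Its rank $\mathrm{rk}_\nu(U)$ is the codimension of $\mathcal T_\nu\cap\mathbb R^U$ in $\mathbb R^U$.

The diagonal form on $\mathbb R^U$ vanishes on the product of these subspaces, so its slice rank is at most $\sum_\nu\mathrm{rk}_\nu(U)$. By Tao's lemma (see [5]), that slice rank equals $|U|$. Thus $|U|\le\sum_\nu\mathrm{rk}_\nu(U)$ for every $U\subseteq V$.

By the matroid partition theorem [9], this condition implies that $V$ splits into sets $V_1,\dots,V_r$ with each $V_\nu$ being $\nu$-independent. This is an $r$-coloring with no monochromatic edge, and Theorem 4.2 completes the proof. ∎

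## 5 Discussion and future work

The Cheng–Church objective does not decompose into two one-sided problems in the given coordinates. Our algorithm shows that two one-sided clusterings do suffice once the metrics have been adjusted. The price is a polynomial increase in the number of clusters, and the curve $1/a+1/b=1$ separates the exponents that permit a constant factor from those that permit no finite factor.

Several questions remain. We do not know what happens on the curve itself, for instance with $O(k^2)$ and $O(\ell^2)$ clusters. We have not optimized the factor $O(\gamma^{-5/2})$, and we do not know whether the exponent in Corollary 3.8 must grow as $\varepsilon$ tends to zero.

The question in [1] was posed for all entrywise $\ell_p$ norms. Our lower bound covers all of them, but our algorithm relies on covariances and treats only $p=2$, the case used in [6, 7].

Finally, the algorithm has large constants and estimates $S(\Gamma)$ by sampling, so it is not practical as stated. A deterministic or combinatorial construction of the density matrix in Theorem 3.1 could lead to a much faster method.
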